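# Balancing the leverage of a regularizer: A polynomial-time robust solution to every ill-posed linear inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized τ estimator was designed for linear inverse problems that are ill-posed and contain outliers. It is computed heuristically, and the known guarantees for tractable alternatives restrict the model matrix or the regularizer. We show that neither restriction is needed. Take any matrix with $m$ rows and any regularizing norm, and let $d$ be the effective dimension of the problem. We define leverage scores adapted to the norm, and we prove that downweighting $O(d\log m)$ rows makes all of them small. One convex program then tolerates any fraction $\epsilon<1/2$ of randomly located outliers with adversarial values. On the remaining rows, its Huber-type error obeys the bound of regularized least squares on clean data, up to logarithms and an unavoidable term in $\epsilon^2$. The weights are found in polynomial time, and the estimator needs no scale estimate. A second step controls the squared error, and a variant coincides with least squares with high probability on clean data. Lower bounds show that the number of downweighted rows and the dependence on the regularizer are optimal. The τ estimator does not have these guarantees, even at its global minimum.

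## I. Introduction

In a linear inverse problem, a source $x_0\in\mathbb R^n$ is observed through a known matrix $A$ with rows $a_1,\dots,a_m$. We consider the model

$$y_i=a_ix_0+\sigma e_i\quad(i\notin S),\qquad y_i\text{ arbitrary}\quad(i\in S).\tag{1}$$

The errors $e_i$ are independent standard Gaussian variables. Each index belongs to $S$ with probability $\epsilon$, independently of the other indices and of $e$. The outlier values may be chosen by an adversary who knows $A$, $x_0$, $e$ and $S$. Some restriction on their locations is necessary: if only $\epsilon m$ rows of $A$ are nonzero, an adversary who picks the locations can destroy all the information.

When $A$ is ill-conditioned, the estimate must be regularized. When $\epsilon>0$, it must also be robust. Motivated by the estimation of atmospheric releases, Martinez-Camara et al. [1] addressed both needs by adding an $\ell_2$ or $\ell_1$ penalty to the τ scale of Yohai and Zamar [2]. They derived its influence function and searched for its global minimum by random restarts. Their work raises a general question. *Given an arbitrary matrix and an arbitrary regularizer, can we compute an estimate that resists almost 50% of outliers and is about as accurate as regularized least squares (LS) on clean data?*

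Convex robust losses are well understood for random designs under Gaussian, sub-Gaussian or boundedness assumptions [3]–[5]. Hohage and Werner [6] analyze the $\ell_1$ loss for smoothing operators. Bekri, Juditsky and Nemirovski [7] treat ellitopic priors under a verifiable condition that limits the number of outliers.

Two works on model (1) are closest to ours. Chen, Koehler, Moitra and Yau [8] allow arbitrary bounded rows and a source in a Euclidean ball. Their method is spectral, and they show that unweighted convex M estimators fail in squared loss. Diakonikolas, Park and Tzamos [9] rescale the rows and apply least absolute deviations. They recover $x_0$ from $\tilde O(n^3)$ measurements, with neither noise nor regularization. Neither result covers a general regularizer in terms of its own effective dimension.

In this paper we answer the question for every matrix and every norm. The main new tool is a leverage score for an arbitrary regularizing norm, whose sum is bounded by the effective dimension.

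Several ingredients have precedents. Downweighting leverage points in $\ell_1$ regression is classical [10]. For ordinary leverage scores, Cohen et al. [11] proved that it suffices to reweight a few rows. The link between small weights and random sampling of $\ell_1$ norms on a subspace is due to Talagrand [12]; see also [13]. Jambulapati et al. [14] define importance scores for sums of norms through a different log-concave measure, with bounds in terms of $n$.

Section II defines the estimator and Section III shows how to compute it. Section IV gives the error bounds and the lower bounds, and Section V concludes. The proofs are in Appendices A–E.

## II. Proposed estimator

Throughout, $J$ is a norm on $\mathbb R^n$, $\nu>0$ is a regularization level, and $g$ is a standard Gaussian vector in $\mathbb R^m$. We fix $\gamma\in(0,1]$ with $\epsilon\le(1-\gamma)/2$ and a failure probability $\delta\in(0,1)$, and we put

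$$L=\max\{2,\log(m/\delta)\},\qquad \mu=c_0\gamma^2/L .$$

The letters $c,C$ denote absolute constants, and $C_\gamma$ depends only on $\gamma$. The small constant $c_0$ and a large constant $C_0$ are absolute and are fixed in the proofs.

### A. The benchmark

For weights $w\in(0,1]^m$, let $W=\operatorname{diag}(w)$ and

$$K_w=\{z\in\mathbb R^m:\ |z^\top WAx|\le\nu J(x)\text{ for all }x\}.$$

This is a closed symmetric convex set with nonempty interior. We write $K_1$ when all weights equal one. The *effective dimension* is

$$d=\mathbb E\operatorname{dist}^2(g,K_1).\tag{2}$$

To interpret it, let $\hat x_{LS}$ minimize $\frac12\|y-Ax\|_2^2+\sigma\nu J(x)$. Without outliers we have the standard bound (see Appendix D)

$$\|A(\hat x_{LS}-x_0)\|_2^2\le\sigma^2\operatorname{dist}^2(e,K_1)+4\sigma\nu J(x_0),\tag{3}$$

with equality when $x_0=0$. So $\sigma^2d$ is the energy that regularized LS fits to pure noise. Our benchmark is $\sigma^2d+\sigma\nu J(x_0)$.

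We always have $d\le\operatorname{rank}A$, and $d$ is often far smaller.

- Suppose that $J\ge\|\cdot\|_2$ and that $k$ singular values of $A$ exceed $\nu/\sqrt m$. Then $K_1$ contains a ball of radius $\sqrt m$ in a subspace of codimension $k$, so $d\le k+1$. Hence $d$ is logarithmic for severely ill-posed problems.
- If $A=I$, $J=\|\cdot\|_1$ and $\nu=\sqrt{2\log m}$, then $d\le1$, although the spectrum does not decay at all.

A seminorm, such as total variation, is handled by adding an arbitrarily small multiple of $\|\cdot\|_2$. This does not increase $d$.

### B. Leverage for an arbitrary regularizer

Let $z$ have the law of $g$ conditioned on $g\in4K_w$. We define

$$H(w)=I-\mathbb E[zz^\top],\qquad h_i(w)=H_{ii}(w).\tag{4}$$

Thus the *leverage* $h_i$ is the variance that the $i$-th error loses when we learn that the regularizer suppresses the whole error vector. As $\nu\to0$, $H(w)$ tends to the usual hat matrix of $WA$.

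We call $w$ *balanced* if

$$h_i(w)\le2\mu\ \text{ for all }i,\qquad h_i(w)\ge\mu/4\ \text{ for all }i\in D,\tag{5}$$

where $D=\{i:w_i<1\}$ is the set of downweighted rows.

### C. The balanced estimator

Let $w$ be balanced. Let $\mathcal X$ be a closed convex set known to contain $x_0$, such as $\mathbb R^n$ or the nonnegative orthant. We propose

$$\hat x\in\operatorname*{arg\,min}_{x\in\mathcal X}\ \sum_{i=1}^m w_i|y_i-a_ix|+\lambda J(x),\qquad\lambda\ge C_0\sqrt L\,\nu.\tag{6}$$

The weights do not depend on $y$. Once $\nu$ is chosen, nothing in (6) depends on $\sigma$.

## III. Algorithms

Problem (6) is convex, so the main task is to find the weights. We count arithmetic operations and evaluations of $J$ and its dual norm. Results are stated for exact minimizers of convex programs. An error in an objective value adds a proportional term to the bounds.

### A. Finding the weights

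> **Algorithm 1: Balancing**
> 1. Set $w=(1,\dots,1)$.
> 2. Compute estimates $\hat h_i$ with $|\hat h_i-h_i(w)|\le\mu/4$.
> 3. If some $i$ has $\hat h_i>3\mu/2$, multiply one such $w_i$ by $\exp(-\mu/8)$ and go to step 2.
> 4. If some $i$ has $w_i<1$ and $\hat h_i<\mu/2$, multiply one such $w_i$ by $\exp(\mu/8)$ and go to step 2.
> 5. Return $w$.

Let $\|A\|=\max\{\|Ax\|_2:J(x)\le1\}$.

**Theorem 1.** *For all $A,J,\nu$ and all $w\in(0,1]^m$,*

$$0\preceq H(w)\preceq I,\qquad\sum_ih_i(w)\le2d.$$

*Consequently, balanced weights satisfy*

$$|D|\le8d/\mu=O(dL/\gamma^2).$$

*Algorithm 1 returns balanced weights after at most $C\mu^{-2}m\log(2+m\|A\|/\nu)$ updates.*

The proof is in Appendix A. The leverages are the partial derivatives of $-\log\mathbb P(g\in4K_w)$ with respect to $\log w_i$, and this makes Algorithm 1 a coordinate descent.

Step 2 requires the second moments of a Gaussian restricted to a convex set that contains a ball of radius $\nu/\|A\|$. Log-concave sampling [15] provides them with high probability. The total cost is polynomial in $m$, $n$, $1/\gamma$, $\log(1/\delta)$ and $\log(2+\|A\|/\nu)$.

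### B. Refining the estimate

The estimate (6) will be accurate in a Huber-type loss. When $\sigma$ is known, a second step gives accuracy in squared loss. Its semidefinite program is a small version of the sum-of-squares relaxation in [8].

Call a linear functional on the polynomials of degree at most two in $\theta\in\mathbb R^k$ *positive* if it is nonnegative on squares of affine functions. This says that its moment matrix of order $k+1$ is positive semidefinite. Put $\alpha=1/2-\gamma/8$, and define $\Lambda\ge1$ by $\mathbb P(|g_1|>\Lambda)=\gamma/4$.

> **Algorithm 2: Refinement**
> 1. Sample points of $4K_w$ whose empirical second moment matrix $\hat\Sigma$ is within $\mu$ of $I-H(w)$ in operator norm. Let the columns of $Q\in\mathbb R^{m\times k}$ be an orthonormal basis of the eigenspaces of $\hat\Sigma$ with eigenvalue at most $1/2$. Denote the rows of $Q$ by $q_i$.
> 2. Let $\tilde y_i$ be $w_i$ times the point of $[y_i-\Lambda\sigma,\,y_i+\Lambda\sigma]$ closest to $a_i\hat x$.
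> 3. Minimize $\sum_i(X-X_i)[(\tilde y_i-q_i\theta)^2]$ over functionals $X,X_1,\dots,X_m$ such that $X[1]=1$, all $X_i$ and $X-X_i$ are positive, and
> $$\sum_iX_i\big[(q_i(\theta-\theta'))^2\big]\le\alpha X\big[\|\theta-\theta'\|_2^2\big]\quad\text{for all }\theta'\in\mathbb R^k.\tag{7}$$
> 4. Put $\check u=QX[\theta]$. Return a minimizer $\check x\in\mathcal X$ of $\|WAx-\check u\|_2^2+\nu^2J(x)^2$.

Condition (7) asks that a quadratic polynomial in $\theta'$ be nonnegative, and the coefficients of this polynomial are linear in the unknowns. It is therefore a single linear matrix inequality.

### C. Two cases without sampling

*Tikhonov variant.* For $J=\|\cdot\|_2$ we may replace (4) and (2) by the ridge hat matrix and the ridge degrees of freedom,

$$H(w)=WA(A^\top W^2A+\nu^2I)^{-1}A^\top W,\qquad d=\operatorname{tr}H(1).\tag{8}$$

We then take $\hat\Sigma=I-H(w)$, and we replace $\sqrt L$ by $\sqrt{d+L}$ in the choice of $\lambda$. Both algorithms become deterministic. Appendix C shows that Theorems 1–3 remain true.

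*Deconvolution.* Suppose that $A$ is circulant and $J$ is invariant under cyclic shifts. Then all $h_i(1)$ are equal, and by Theorem 1 they are at most $2d/m$. If $d\le\mu m$, unit weights are balanced in (6) and $D$ is empty.

## IV. Analysis

### A. Many outliers

We measure errors by

$$\varphi(u)=\min\{u^2/\sigma,\,|u|\},\qquad\Phi(\xi)=\sum_iw_i\varphi(a_i\xi),$$

with $\varphi(u)=|u|$ when $\sigma=0$. The function $\sigma\varphi$ is equivalent to Huber's loss. Every row outside $D$ has full weight in $\Phi$.

**Theorem 2.** *Let $A$ be any matrix, $J$ any norm and $\sigma\ge0$. With probability at least $1-\delta$, for all values of the outliers, every solution of (6) satisfies*

$$\gamma\Phi(\hat x-x_0)+\lambda J(\hat x-x_0)\le C\Big[\frac{\sigma(d+L)}{\gamma}+\sigma\epsilon^2m+\lambda J(x_0)\Big].\tag{9}$$

*The term $\lambda J(x_0)$ may be replaced by*

$$\beta=\sup_\xi\Big\{\lambda J(x_0)-\lambda J(x_0+\xi)+\tfrac\lambda2J(\xi)-\tfrac\gamma{20}\Phi(\xi)\Big\}\le\tfrac32\lambda J(x_0).$$

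Take $\lambda=C_0\sqrt L\nu$ and multiply (9) by $\sigma$. For fixed $\gamma$, we obtain the benchmark (3), with a factor $\sqrt L$ on the regularization term and the additional term $\sigma^2(L+\epsilon^2m)$. The condition number, the row norms and the size of the outliers play no further role.

The version with $\beta$ is useful for sparse sources. If $J=\|\cdot\|_1$ and $x_0$ has support $I$, the first three terms in the supremum add up to at most $\frac\lambda2(3\|\xi_I\|_1-\|\xi_{I^c}\|_1)$. The bound then does not depend on the amplitudes in $x_0$.

The proof is in Appendix B. We split a Gaussian vector into a part that the penalty absorbs and a remainder that is small in *every* coordinate. The clean measurements outvote such a remainder.

**Theorem 3.** *Let $\lambda=C_0\sqrt L\nu$. With probability at least $1-2\delta$, for all values of the outliers, Algorithm 2 gives*

$$\|WA(\check x-x_0)\|_2^2+\nu^2J(\check x-x_0)^2\le C_\gamma\big[\sigma^2(d+L+\epsilon^2m)+\nu^2J(x_0)^2\big].\tag{10}$$

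The proof is in Appendix C. To compare with [8], let $\|a_i\|_2\le1$ and $\|x_0\|_2\le R$. In the Tikhonov variant, unit weights are balanced whenever $\nu^2\ge1/\mu$, and $d\le\min\{n,m/\nu^2\}$. Optimizing $\nu$ gives

$$\frac1m\|A(\check x-x_0)\|_2^2\le C_\gamma\Big[\sigma^2\epsilon^2+\frac{(\sigma^2+R^2)L}m+\min\Big\{\frac{\sigma^2n}m,\frac{\sigma R}{\sqrt m}\Big\}\Big].$$

Theorem 1.1 of [8], which also covers sub-Gaussian noise, has $\sigma^2\epsilon^2\log(1/\epsilon)$ in place of the first term. Its term in $R^2$ decays like $m^{-1/2}$.

Theorem 2 also bounds the error in the source itself. For any norm $\|\cdot\|$ of interest, let

$$\omega(\eta)=\sup\Big\{\|\xi\|:\ J(\xi)\le2R,\ \frac1m\sum_{i\notin D}|a_i\xi|\le\eta\Big\}.$$

This is the classical modulus of continuity for outlier-free data on the rows outside $D$.

**Corollary 1.** *Let $\mathcal X=\{J\le R\}$ and $\sigma>0$, and suppose that $\kappa=(d+L+\lambda R/\sigma)/m\le1$. With probability at least $1-\delta$,*

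$$\|\hat x-x_0\|\le\omega\big(C_\gamma\sigma(\epsilon+\sqrt\kappa)\big).$$

*Proof.* By Cauchy–Schwarz, $\sum_{i\notin D}|a_i\xi|\le\Phi(\xi)+\sqrt{m\sigma\Phi(\xi)}$. By (9), $\Phi(\hat x-x_0)\le C_\gamma\sigma m(\epsilon^2+\kappa)$. ∎

In this sense, the outliers cost $O(d\log m)$ known measurements and a deterministic error of average size $O(\epsilon\sigma)$.

### B. Clean data

Full Gaussian efficiency is obtained by accepting LS whenever it is close to the robust estimate. This follows the distance-constraint idea of Maronna and Yohai [16].

**Corollary 2.** *Suppose that $\sigma>0$ and $R\ge J(x_0)$ are known, and put $t_0=\sigma(d+L)/\gamma+\lambda R$. Let $\tilde x=\hat x_{LS}$ if $\gamma\Phi(\hat x_{LS}-\hat x)\le C_1t_0$, and $\tilde x=\hat x$ otherwise, where $C_1$ is a large absolute constant. Then*

$$\gamma\Phi(\tilde x-x_0)\le C(t_0+\sigma\epsilon^2m)$$

*with probability at least $1-\delta$. If $\epsilon=0$, then $\tilde x=\hat x_{LS}$ with probability at least $1-2\delta$.*

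The proof is in Appendix D.

### C. What cannot be improved

The term in $d$ is needed even for clean data. The term in $\epsilon^2m$ and the restriction $\epsilon<1/2$ are needed even in the location model [8]. One example accounts for the size of $D$ and for the regularization terms.

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$. Let $n$ be large, $k=\lfloor\log n/(2\log(1/\epsilon))\rfloor$ and $m=nk$. Let $A$ measure each coordinate $k$ times, and take $J=\|\cdot\|_1$ and $\sigma=1$. Then*

$$d=n\,\mathbb E\big(|g_1|-\nu/\sqrt k\big)_+^2.$$

*For every fixed set $D$ of at most $m/4$ rows, every $R\ge2$ and every estimator $\bar x$, there are a source with $J(x_0)\le R$ and an adversary such that, with probability at least $1/3$,*

$$\sum_{i\notin D}\varphi\big(a_i(\bar x-x_0)\big)\ge\frac{kR}4,\qquad\sum_{i\notin D}\big(a_i(\bar x-x_0)\big)^2\ge\frac{kR^2}8.$$

The proof is in Appendix E. Fix $\delta=1/10$, so that $k$ has the order of $L$. There are two consequences.

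1. Take $\nu=1/R$ and let $R\to\infty$. The right-hand sides of (9), with $\lambda=C_0\sqrt L\nu$, and of (10) stay bounded, while the errors diverge. So any such guarantee must exclude more than $m/4\ge dk/4$ rows. The order $d\log m$ is optimal.
2. Take $\nu$ to be a large constant times $\sqrt k$, so that $8d/\mu\le m/4$, and let $R\to\infty$. The errors have at least the orders $\sqrt L\,\nu R$ and $\nu^2R^2$. So the factor $\sqrt L$ in (9) and the quadratic term in (10) are necessary.

These limits hold for all estimators, whatever their running time.

### D. Comparison with the regularized τ estimator

The estimator of [1] minimizes

$$s^2\,\frac1m\sum_i\rho_2(r_i/s)+\lambda\sum_j|x_j|^p,\qquad p\in\{1,2\},$$

where $r=y-Ax$ and $s$ solves $\frac1m\sum_i\rho_1(r_i/s)=\frac12$. We make the usual assumptions [2]. Each $\rho_j$ is even and continuously differentiable, with $\rho_j(0)=0$. Its derivative $\psi_j$ is positive on $(0,c_j)$, and $\rho_j=1$ beyond $c_j$. Finally, $2\rho_2(u)\ge u\psi_2(u)$.

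**Theorem 5.** *For every $\epsilon\in(0,1/2)$ there are $\eta,b,\theta_0>0$ with the following property. Let $n=1$ and $x_0=\sigma=1$. Let $a_i=M$ for $\lceil\eta m\rceil$ rows and $a_i=1$ for the others, and let $y_i=a_i-b$ on $S$. With probability tending to one as $m\to\infty$, for all $M\ge1$ and $\lambda\ge0$, every global minimizer of the regularized τ objective has error larger than $\theta_0$.*

The proof is in Appendix E. In this example $d\le1$, and Theorem 2 with $\nu=1$ gives $|\hat x-x_0|=O(1/M)$ for large $m$. The ratio of the two errors is therefore unbounded. The τ scale gives up the most informative measurements in exchange for a slightly better fit to the rest.

## V. Conclusions

We showed that every norm-regularized linear inverse problem has a polynomial-time estimator that tolerates any fraction below one half of randomly located outliers. The price is the loss of $O(d\log m)$ measurements that are known in advance, and in general this price is unavoidable. The non-convexity of the τ objective is neither necessary nor sufficient for such a guarantee.

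For general norms, our weights rely on log-concave sampling, which is polynomial but slow. Faster balancing, a data-driven choice of $\nu$, and outliers that affect whole sensors at once are left open.

## Appendix A: Leverage and balancing

We write $\|X\|_{(L)}=(\mathbb E|X|^L)^{1/L}$. The appendices use the following known results.

**(F1) Gaussian calculus.** For Lipschitz $f$, we have $\mathbb Eg_if(g)=\mathbb E\partial_if(g)$ and $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$. If $f$ is 1-Lipschitz, then $\mathbb P(f>\mathbb Ef+t)\le\exp(-t^2/2)$ and $\|f-\mathbb Ef\|_{(L)}\le C\sqrt L$.

**(F2) Caffarelli's theorem [17].** Let $K$ be closed and convex with nonempty interior. The unique gradient of a convex function that maps the law of $g$ to its conditional law given $g\in K$ is 1-Lipschitz.

**(F3) Hypercontractivity [18].** For $0<r<1$, let $U_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}\,g)$. Under the Gaussian law, $\|U_rf\|_{(q)}\le\|f\|_{(2)}$ for $2\le q\le1+r^{-2}$. If $\mathbb Ef=0$, then also $\|U_rf\|_{(2)}\le r\|f\|_{(2)}$.

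**(F4) Symmetrization and contraction [19, Lemmas 4.5 and 6.3, Theorem 4.12].** Let $f_i$ be independent random 1-Lipschitz functions with $f_i(0)=0$, and let $V\subset\mathbb R^m$ be compact. Then

$$\Big\|\sup_{v\in V}\Big|\sum_i(f_i-\mathbb Ef_i)(v_i)\Big|\Big\|_{(L)}\le6\,\Big\|\sup_{v\in V}|\langle g,v\rangle|\Big\|_{(L)}.$$

**(F5) Matrix Bernstein inequality [20].** Let $Y_i$ be independent centered symmetric $k\times k$ matrices with $\|Y_i\|\le r$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big)\le k\exp\Big(-\frac{t^2}{2v+2rt/3}\Big).$$

**Lemma 1.** *Let $T$ be an odd, 1-Lipschitz gradient of a convex function, and let $B(x)=x-T(x)$. Then $B$ is 1-Lipschitz and $\mathbb E\,T_i(g)B_i(g)\ge0$ for each $i$.*

*Proof.* Almost everywhere, the Jacobian $T'$ is symmetric with spectrum in $[0,1]$. This gives the first claim. It also gives $\|\nabla T_i\|_2^2=(T'^2)_{ii}\le\partial_iT_i$. Since $\mathbb ET_i=0$, (F1) yields

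$$\mathbb ET_i^2\le\mathbb E\|\nabla T_i\|_2^2\le\mathbb E\partial_iT_i=\mathbb Eg_iT_i.\qquad∎$$

Apply this to the map $T$ given by (F2) for $K=4K_w$. This map is odd by uniqueness. Since $1=\mathbb E(T_i+B_i)^2\ge\mathbb ET_i^2+\mathbb EB_i^2$, we obtain

$$g=T(g)+B(g),\qquad T(g)\in4K_w,\qquad\mathbb EB_i(g)^2\le h_i(w).\tag{11}$$

By (F1), $\mathbb E\langle v,T(g)\rangle^2\le\|v\|_2^2$ for all $v$. Hence $0\preceq H(w)\preceq I$.

**Lemma 2.** *For $w\in(0,1]^m$, $\mathbb E\operatorname{dist}^2(g,K_w)\le d$.*

*Proof.* Put $u_i=\log w_i$. Since $K_w=W^{-1}K_1$,

$$\operatorname{dist}^2(g,K_w)=\min_{\zeta\in K_1}\sum_i\big(g_i-\exp(-u_i)\zeta_i\big)^2.$$

The minimizer is unique and locally bounded in $u$. By the envelope theorem, the derivative in $u_i$ is $2P_i(g)(g_i-P_i(g))$, where $P$ is the projection onto $K_w$. This derivative is bounded by $2\|g\|_2^2$, so we may differentiate under the expectation.

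The map $P$ is odd and 1-Lipschitz. It is the gradient of the convex function $\sup_{\zeta\in K_w}(\langle\cdot,\zeta\rangle-\|\zeta\|_2^2/2)$. By Lemma 1, the expected squared distance is therefore nondecreasing in each $u_i$. At $u=0$ it equals $d$. ∎

**Lemma 3.** $\sum_ih_i(w)\le2\,\mathbb E\operatorname{dist}^2(g,K_w)$.

*Proof.* For $t>0$, let $N(x)=t\operatorname{dist}^2(x,4K_w)$. Let $z$ be independent of $g$, with density proportional to $\exp(-\|x\|_2^2/2-N(x))$. For every Lipschitz vector field $Y$, integration by parts gives

$$\mathbb E\langle z+\nabla N(z),Y(z)\rangle=\mathbb E\operatorname{div}Y(z).\tag{12}$$

In particular, $s:=\mathbb E\langle\nabla N(z),z\rangle=m-\mathbb E\|z\|_2^2$.

Let $q$ be the projection of $z+g$ onto $2K_w$, and let $p=z+g-q$. As $g$ is centered and independent of $z$,

$$s=\mathbb E\langle\nabla N(z),q\rangle+\mathbb E\langle\nabla N(z),p\rangle.$$

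By convexity, $\langle\nabla N(z),2q-z\rangle\le N(2q)-N(z)\le0$. So the first term is at most $s/2$.

The field $p$ has the same divergence in $z$ as in $g$. By (12) and (F1), the second term therefore equals $\mathbb E\langle g-z,p\rangle$. For every $\zeta\in K_w$, the projection property gives $\langle q,p\rangle\ge2\langle\zeta,p\rangle$. Since $g-z=2g-q-p$,

$$\langle g-z,p\rangle\le2\langle g-\zeta,p\rangle-\|p\|_2^2\le\|g-\zeta\|_2^2.$$

Minimizing over $\zeta$ shows that $s\le s/2+\mathbb E\operatorname{dist}^2(g,K_w)$. Finally, $s\to\sum_ih_i(w)$ as $t\to\infty$, by dominated convergence. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give $\sum_ih_i\le2d$. The $h_i$ are nonnegative, so (5) gives $|D|\mu/4\le2d$.

To analyze the algorithm, put $u_i=\log w_i$ and

$$\Psi(u)=-\log\mathbb P(g\in4K_w)=-\log\int_{4K_1}\prod_i\frac{\exp(-\zeta_i^2/(2w_i^2))}{\sqrt{2\pi}\,w_i}\,d\zeta .$$

With $z$ as in (4), differentiation gives

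$$\partial_i\Psi=1-\mathbb Ez_i^2=h_i,\qquad\partial_i^2\Psi=2\mathbb Ez_i^2-\operatorname{Var}(z_i^2)\le2.$$

During the algorithm, each $u_i$ is a nonpositive multiple of $\mu/8$. So the potential $\Psi(u)-\mu\sum_iu_i$ stays nonnegative. Each update moves one coordinate by $\mu/8$ against a partial derivative $h_i-\mu$ of magnitude at least $\mu/4$. It therefore lowers the potential by at least

$$\frac\mu8\cdot\frac\mu4-\Big(\frac\mu8\Big)^2=\frac{\mu^2}{64}.$$

The set $K_1$ contains a centered cube of half-side $\nu/(\sqrt m\|A\|)$, so $\Psi(0)\le Cm\log(2+m\|A\|/\nu)$. This bounds the number of updates. At termination, $h_i\le7\mu/4$ for all $i$ and $h_i\ge\mu/4$ on $D$. ∎

## Appendix B: Error of the balanced estimator

The remainder $B$ in (11) is small in each coordinate only in mean square. Smoothing makes it small in all coordinates at once. This step plays the role that $K$-convexity plays in [12].

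**Lemma 4.** *If $w$ is balanced, then $g=\zeta+b$, where $\zeta\in4\sqrt LK_w$ and*

$$\big\|\,\|b\|_\infty\big\|_{(L)}\le3\sqrt{2\mu L},\qquad\big\|\,\|b\|_2\big\|_{(L)}\le C\sqrt{d+L}.$$

*Proof.* Let $r=L^{-1/2}$. With $T$ and $B$ from (11), put $\zeta=r^{-1}U_rT(g)$ and $b=r^{-1}U_rB(g)$. The operator $U_r$ multiplies linear functions by $r$, so $\zeta+b=g$. By convexity, $U_rT(g)\in4K_w$.

By (F3) and (11), $\|b_i\|_{(L)}\le\sqrt{Lh_i}\le\sqrt{2\mu L}$. The first bound follows because $m^{1/L}\le3$.

Each $B_i$ is centered, so (F3) also gives $\mathbb E\|b\|_2^2\le\sum_ih_i\le2d$. Since $B$ is 1-Lipschitz, so is $b$ as a function of $g$. The second bound follows from (F1). ∎

*Proof of Theorem 2.* The inequality $\beta\le\frac32\lambda J(x_0)$ follows from $J(\xi)\le J(x_0+\xi)+J(x_0)$. It is thus enough to prove the version with $\beta$.

**Step 1: removing the outlier values.** Define

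$$f_i(u)=\begin{cases}|\sigma e_i-u|-|\sigma e_i|,&i\notin S,\\-|u|,&i\in S.\end{cases}$$

These functions are independent and 1-Lipschitz, and they vanish at zero. Let $G$ be the objective in (6). For all outlier values and all $\xi$,

$$G(x_0+\xi)-G(x_0)\ge\sum_iw_if_i(a_i\xi)+\lambda J(x_0+\xi)-\lambda J(x_0).\tag{13}$$

**Step 2: the mean.** We claim that

$$\mathbb Ef_i(u)\ge\tfrac\gamma{10}\varphi(u)-50\sigma\epsilon^2.\tag{14}$$

This is immediate for $\sigma=0$. Otherwise we rescale to $\sigma=1$.

The function $\bar f(u)=\mathbb E|g_1-u|-\mathbb E|g_1|$ is even and convex, with $\bar f(0)=0$. Its second derivative is twice the Gaussian density, which exceeds $2/5$ on $[-1,1]$. Hence $\bar f\ge\varphi/5$. Jensen's inequality also gives $\bar f(u)\ge|u|-1$. Since $1-\epsilon\ge(1+\gamma)/2$,

$$\mathbb Ef_i(u)=(1-\epsilon)\bar f(u)-\epsilon|u|\ge\tfrac\gamma{10}\varphi(u)+\big[\tfrac12\bar f(u)-\epsilon|u|\big].$$

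If $\epsilon\le1/10$, the bracket is at least $\varphi(u)/10-\epsilon|u|\ge-\frac52\epsilon^2$. If $\epsilon>1/10$, it is at least $-\frac12\ge-50\epsilon^2$. This proves (14).

**Step 3: the fluctuations.** Put $F(\xi)=\frac\gamma{10}\Phi(\xi)+\lambda J(\xi)$. For $t>0$, let

$$Z_t=\sup_{F(\xi)\le t}\Big|\sum_iw_i(f_i-\mathbb Ef_i)(a_i\xi)\Big|.$$

Suppose that $F(\xi)\le t$, and split $g$ as in Lemma 4. Separate the rows with $|a_i\xi|>\sigma$ from the others, and use $w_i^2\le w_i$. This gives

$$\begin{aligned}|\langle g,WA\xi\rangle|&\le4\sqrt L\,\nu J(\xi)+\|b\|_\infty\Phi(\xi)+\|b\|_2\sqrt{\sigma\Phi(\xi)}\\&\le\frac{4t}{C_0}+\frac{10t}\gamma\|b\|_\infty+\sqrt{\frac{10\sigma t}\gamma}\,\|b\|_2 .\end{aligned}\tag{15}$$

The maps $v\mapsto w_if_i(v/w_i)$ are 1-Lipschitz. So (F4), applied to $V=\{WA\xi:F(\xi)\le t\}$, and Lemma 4 give

$$\|Z_t\|_{(L)}\le Ct\Big[\frac1{C_0}+\sqrt{c_0}+\sqrt{\frac{\sigma(d+L)}{\gamma t}}\Big].$$

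Choose $C_0$ large and $c_0$ small, and take

$$t=C'\big[\sigma(d+L)/\gamma+\sigma\epsilon^2m+\beta\big]$$

with $C'$ large. Then $\|Z_t\|_{(L)}\le t/24$. By Markov's inequality, $Z_t\le t/8$ with probability at least $1-3^{-L}\ge1-\delta$.

If this choice gives $t=0$, then $\sigma=0$ and $Z_t/t$ does not depend on $t$. In that case we apply the next step to arbitrarily small $t>0$.

**Step 4: localization.** On the event $Z_t\le t/8$, combine (13), (14) and the definition of $\beta$. For every $\xi$ with $F(\xi)=t$,

$$G(x_0+\xi)-G(x_0)\ge\frac t2-\frac t8-50\sigma\epsilon^2m-\beta>0.$$

By convexity, $G\le G(x_0)$ on the segment from $x_0$ to $\hat x$. So $F(x-x_0)$ never equals $t$ on this segment. It is continuous and vanishes at $x_0$, hence $F(\hat x-x_0)<t$. This is the claimed bound. ∎

## Appendix C: Squared error

*Proof of Theorem 3.* Put $u_0=WAx_0$, $\theta_0=Q^\top u_0$ and $\Pi=QQ^\top$.

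**Step 1: the subspace.** Since $0\preceq\hat\Sigma\preceq(1+\mu)I$, the definition of $Q$ gives

$$\Pi\preceq2\big((1+\mu)I-\hat\Sigma\big)\preceq2H(w)+4\mu I,\qquad I-\Pi\preceq2\hat\Sigma.$$

The first relation gives $\|q_i\|_2^2\le8\mu$. Every sampled point $z$ satisfies $|\langle z,u_0\rangle|\le4\nu J(x_0)$, so the second relation gives

$$\|u_0-Q\theta_0\|_2^2\le2u_0^\top\hat\Sigma u_0\le32\nu^2J(x_0)^2.\tag{16}$$

**Step 2: the unreliable rows.** Let $S'=S\cup\{i:|e_i|>\Lambda\}$. Indices belong to $S'$ independently, with a common probability $\pi\le1/2-\gamma/4$. Apply (F5) to $(1_{i\in S'}-\pi)q_i^\top q_i$ with $r=8\mu$, $v=2\mu$ and $t=\gamma/8$. Since $\sum_iq_i^\top q_i=I$, we obtain

$$\sum_{i\in S'}q_i^\top q_i\preceq\alpha I,\tag{17}$$

except with probability $m\exp(-\gamma^2/(300\mu))$. This is at most $\delta$ if $c_0\le1/300$.

**Step 3: the reliable rows.** Let $\xi=\hat x-x_0$. For $i\notin S'$, the interval in step 2 of Algorithm 2 contains $a_ix_0$. Therefore

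$$(\tilde y_i-u_{0,i})^2\le w_i^2\min\{|a_i\xi|,2\Lambda\sigma\}^2\le2\Lambda\sigma w_i\varphi(a_i\xi).$$

Together with (16), this gives

$$\Delta:=\sum_{i\notin S'}(\tilde y_i-q_i\theta_0)^2\le4\Lambda\sigma\Phi(\xi)+64\nu^2J(x_0)^2.\tag{18}$$

**Step 4: the semidefinite program.** Let $X$ be evaluation at $\theta_0$ and let $X_i=1_{i\in S'}X$. By (17) this choice is feasible, and its objective value is $\Delta$.

Now let $X,X_i$ be optimal. Put $p_i(\theta)=(q_i(\theta-\theta_0))^2$ and $V=X[\|\theta-\theta_0\|_2^2]=\sum_iX[p_i]$. Then

$$V\le\sum_{i\in S'}X[p_i]+\sum_iX_i[p_i]+\sum_{i\notin S'}(X-X_i)[p_i].$$

Positive functionals are nonnegative on all nonnegative quadratic polynomials. So the first sum is at most $\alpha V$ by (17), and the second is at most $\alpha V$ by (7). For the third sum we use

$$p_i\le2(\tilde y_i-q_i\theta)^2+2(\tilde y_i-q_i\theta_0)^2,\qquad(X-X_i)[1]\le1.$$

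By optimality, that sum is at most $4\Delta$. Since $1-2\alpha=\gamma/4$, we get $V\le16\Delta/\gamma$. Positivity and $X[1]=1$ also give $\|X[\theta]-\theta_0\|_2^2\le V$.

**Step 5: conclusion.** By (16) and (18),

$$\|\check u-u_0\|_2^2\le C_\gamma\big[\sigma\Phi(\xi)+\nu^2J(x_0)^2\big].$$

Comparing $\check x$ with $x_0$ in step 4 of Algorithm 2 gives

$$\|WA\check x-\check u\|_2^2+\nu^2J(\check x)^2\le\|u_0-\check u\|_2^2+\nu^2J(x_0)^2.$$

Now use the triangle inequality, Theorem 2, and $\sigma\lambda J(x_0)\le C[\sigma^2L+\nu^2J(x_0)^2]$. This proves (10). ∎

*The Tikhonov variant.* Let $H$ and $d$ be as in (8), and let $s_j$ be the singular values of $WA$. The proofs change in three places.

First, $\operatorname{tr}H(w)=\sum_js_j^2/(s_j^2+\nu^2)\le d$, because $A^\top W^2A\preceq A^\top A$. The potential $\Psi=\frac12\log\det(I+A^\top W^2A/\nu^2)$ is nonnegative and satisfies

$$\partial_i\Psi=h_i,\qquad\partial_i^2\Psi=2h_i(1-h_i)\le2,\qquad\Psi(0)\le m\log(1+\|A\|/\nu).$$

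This gives Theorem 1.

Second, take $b=Hg$ and $\zeta=(I-H)g$. Each $b_i$ is Gaussian with variance at most $h_i$, and $b$ is 1-Lipschitz in $g$. So the two bounds on $b$ in Lemma 4 hold. The matrix $A^\top W(I-H)$ has singular values $\nu^2s_j/(s_j^2+\nu^2)$. Its operator norm is at most $\nu$ and its Frobenius norm is at most $\nu\sqrt d$. Hence

$$\big\|\,\|A^\top W\zeta\|_2\big\|_{(L)}\le C\nu\sqrt{d+L}.$$

For $\lambda\ge C_0\nu\sqrt{d+L}$, the contribution of $\zeta$ to (15) thus has $\|\cdot\|_{(L)}$-norm at most $Ct/C_0$. This gives Theorem 2.

Third, $u_0^\top(I-H)u_0\le\nu^2\|x_0\|_2^2$, so (16) holds. For $\lambda=C_0\nu\sqrt{d+L}$ we have $\sigma\lambda\|x_0\|_2\le C[\sigma^2(d+L)+\nu^2\|x_0\|_2^2]$. This gives Theorem 3.

## Appendix D: Clean data

*Proof of (3).* Let $\sigma>0$, and put $\zeta=(y-A\hat x_{LS})/\sigma$ and $v=e-\zeta=A(\hat x_{LS}-x_0)/\sigma$. The optimality conditions say that $\zeta\in K_1$ and $\langle\zeta,A\hat x_{LS}\rangle=\nu J(\hat x_{LS})$. Hence every $\zeta'\in K_1$ satisfies $\langle\zeta'-\zeta,v\rangle\le2\nu J(x_0)/\sigma$. It follows that

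$$\|v\|_2^2\le\langle e-\zeta',v\rangle+\frac{2\nu J(x_0)}\sigma\le\frac{\|e-\zeta'\|_2^2+\|v\|_2^2}2+\frac{2\nu J(x_0)}\sigma.$$

Minimizing over $\zeta'$ gives (3). Since $\|v\|_2\ge\operatorname{dist}(e,K_1)$, equality holds when $x_0=0$. ∎

*Proof of Corollary 2.* We have $\Phi(\xi+\xi')\le4\Phi(\xi)+4\Phi(\xi')$. The error bound therefore follows from (9) and the acceptance rule.

Now let $\epsilon=0$. By (F1), $\operatorname{dist}(e,K_1)\le\sqrt d+\sqrt{2L}$ with probability at least $1-\delta$. Since $\Phi(\xi)\le\|A\xi\|_2^2/\sigma$, (3) then gives $\Phi(\hat x_{LS}-x_0)\le Ct_0$. Together with (9), this shows that LS is accepted if $C_1$ is large enough. ∎

## Appendix E: Lower bounds

*Proof of Theorem 4.* The rows form $n$ blocks of size $k$. The set $K_1$ consists of the vectors whose block sums lie in $[-\nu,\nu]$, which gives the formula for $d$.

Let $\mathcal B$ be the set of blocks with at least $k/2$ rows outside $D$. Then $|\mathcal B|\ge n/2$. A block lies entirely in $S$ with probability $\epsilon^k\ge n^{-1/2}$. So some block of $\mathcal B$ lies entirely in $S$ with probability at least $1-\exp(-\sqrt n/2)$. Consider two situations.

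1. The source is zero. The adversary picks a block $j$ uniformly among the blocks of $\mathcal B$ that lie in $S$, and adds $R$ to its clean measurements. All other values are left clean.
2. The source is $R$ times the $j$-th unit vector, with $j$ uniform in $\mathcal B$. The adversary leaves all values clean.

Given that the adversary finds a block in the first situation, the pair $(j,y)$ has the same law in both situations. If $\mathbb P(\bar x_j\ge R/2)\ge1/2$ under this law, the first situation has $|\bar x_j-x_{0,j}|\ge R/2$ with probability at least $1/3$. Otherwise the second situation has this property for some fixed $j$. In either case, this error is repeated on at least $k/2$ rows outside $D$. ∎

*Proof of Theorem 5.* Let $U$ be standard Gaussian with probability $1-\epsilon$, and equal to $-b$ otherwise. At $x=1-\theta$, the residuals of the unit rows are independent copies of $U+\theta$. Define $s(\theta)$ and $\tau(\theta)$ by

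$$\mathbb E\rho_1\Big(\frac{U+\theta}{s(\theta)}\Big)=\frac12,\qquad\tau^2(\theta)=s(\theta)^2\,\mathbb E\rho_2\Big(\frac{U+\theta}{s(\theta)}\Big).$$

The Gaussian component has mass above $1/2$, and it makes the derivative of the first expectation in $s$ strictly negative. So $s$ is positive, unique and continuously differentiable in $(\theta,b)$. Fix $b>0$ so small that $v=b/s(0)<c_2$.

Put $\tilde U=U/s(0)$. Implicit differentiation and the symmetry of the Gaussian law give

$$(\tau^2)'(0)=-\epsilon s(0)\Big[\psi_2(v)+\frac{\mathbb E[2\rho_2(\tilde U)-\tilde U\psi_2(\tilde U)]}{\mathbb E[\tilde U\psi_1(\tilde U)]}\,\psi_1(v)\Big]<0.$$

Hence there are $0<\theta_0<\theta_1<1$ such that

$$\tau(\theta_1)<\min_{|\theta|\le\theta_0}\tau(\theta).\tag{19}$$

The functions $\rho_j$ take values in $[0,1]$ and have bounded variation. By the Glivenko–Cantelli theorem, the averages $\frac1m\sum_i\rho_j(r_i/s)$ therefore differ from $\mathbb E\rho_j((U+\theta)/s)$ by at most $\eta+o_{\mathbb P}(1)$, uniformly in $\theta$, $s$ and $M$.

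The expectation that defines $s(\theta)$ is continuous and strictly decreasing in $s$. So, for small $\eta$ and large $m$, the empirical M scale and τ scale are as close as we wish to $s(\theta)$ and $\tau(\theta)$, uniformly on $|\theta|\le1$. Thus (19) holds for the empirical τ scale with probability tending to one.

On this event, the point $1-\theta_1$ has a smaller τ scale than every $x$ with $|x-1|\le\theta_0$, and its penalty is no larger. No such $x$ can be a global minimizer. ∎

## References

[1] M. Martinez-Camara, M. Muma, B. Béjar, A. M. Zoubir, and M. Vetterli, "The regularized tau estimator: A robust and efficient solution to ill-posed linear inverse problems," arXiv:1606.00812, 2016.

[2] V. J. Yohai and R. H. Zamar, "High breakdown-point estimates of regression by means of the minimization of an efficient scale," *J. Amer. Statist. Assoc.*, vol. 83, 1988.

[3] A. S. Dalalyan and P. Thompson, "Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator," arXiv:1904.06288, 2019.

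[4] G. Chinot, "ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels," arXiv:1910.10923, 2019.

[5] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228, 2026.

[6] T. Hohage and F. Werner, "Convergence rates for inverse problems with impulsive noise," arXiv:1308.2536, 2013.

[7] Y. Bekri, A. Juditsky, and A. Nemirovski, "On robust recovery of signals from indirect observations," arXiv:2501.01935, 2025.

[8] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Online and distribution-free robustness: Regression and contextual bandits with Huber contamination," arXiv:2010.04157, 2020.

[9] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," arXiv:2109.04623, 2021.

[10] S. P. Ellis and S. Morgenthaler, "Leverage and breakdown in $L_1$ regression," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

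[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[12] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, 1990.

[13] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," arXiv:1412.0588, 2014.

[14] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying sums of norms," arXiv:2305.09049, 2023.

[15] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[16] R. A. Maronna and V. J. Yohai, "High finite-sample efficiency and robustness based on distance-constrained maximum likelihood," *Comput. Statist. Data Anal.*, vol. 83, 2015.

[17] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

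[18] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
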